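\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\NP}{\mathrm{NP}}
\DeclareMathOperator{\adom}{adom}
\DeclareMathOperator{\cone}{cone}

\title{On the hardness of PAC learning\\ any superpolynomial class of path queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ten Cate, Funk, Jung and Lutz proved that, unless $\RP=\NP$, no class of
conjunctive queries (CQs) that contains all path-CQs is efficiently PAC
learnable. We strengthen this theorem in three ways. (i)~Hardness persists when
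the learner needs only an inverse-polynomial advantage over guessing and may
output a union of CQs, a Boolean circuit over CQs, or any program that accesses
the example through CQs. (ii)~It does not matter which path-CQs the class
contains, only how many. Any $2^{n^{\Omega(1)}}$ of length at most $n$ suffice,
and under the randomized Exponential Time Hypothesis (ETH) any superpolynomial
number does. For learners with advice and under a non-uniform ETH, this yields
a dichotomy for all classes of path-CQs. (iii)~Acyclic CQs are hard to learn in
this sense over every schema that has a symbol of arity at least two.
\end{abstract}

\section{Introduction}

Conjunctive queries (CQs) are the select-project-join queries of relational
databases, and inferring one from labeled data is a basic task in query
discovery, inductive logic programming and description logic. We study this
task in the \emph{Probably Approximately Correct} (PAC) model~\cite{Valiant}.
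An example is a pair $(I,a)$ of a database instance and one of its values. The
learner sees random examples, each labeled by whether $a$ is an answer to an
unknown unary CQ on $I$, and must find in polynomial time a hypothesis with
small error on further examples from the same distribution.

Ten Cate, Funk, Jung and Lutz~\cite{CFJL} located the difficulty of this task
in very simple queries. A \emph{path-CQ} of \emph{length} $\ell\geq1$ has the
form
\begin{equation}\label{eq:path}
q(x_0) := \exists x_1\ldots x_\ell\,\Bigl(\bigwedge_{j=1}^{\ell}R(x_{j-1},x_j)
\land\bigwedge_{j\in J}P(x_j)\Bigr),\qquad J\subseteq\{0,\ldots,\ell\}.
\end{equation}
Their main theorem states that, if $\RP\neq\NP$, then no class of unary CQs that
contains all path-CQs is efficiently PAC learnable. This holds even for
\emph{single-instance distributions}, in which all examples share one
instance~$I$.

The theorem leaves two natural ways out. One is to allow richer hypotheses,
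such as unions of CQs (UCQs) or classifiers that use CQs as features. A change
of this kind makes $3$-term DNF formulas learnable~\cite{PV}. The other is to
exclude most path-CQs as targets. We show that hardness survives both changes
at once. The \emph{growth} of a class $C$ is the function $g_C$ where $g_C(n)$
is the number of pairs $(\ell,J)$ with $1\leq\ell\leq n$ whose
query~\eqref{eq:path} belongs to $C$.

\begin{theorem}\label{thm:main}
Let $C$ be a class of unary CQs over a fixed schema that contains a binary
symbol $R$ and a unary symbol $P$. Suppose that
\begin{itemize}
\item[(a)] $g_C(n)\geq 2^{n^\alpha}$ for some $\alpha>0$ and all large $n$, and
$\RP\neq\NP$; or
\item[(b)] $g_C(n)=n^{\omega(1)}$, and the randomized ETH holds.
\end{itemize}
Then:
\begin{enumerate}
\item $C$ is not weakly learnable by CQ-classifiers.
\item For every $0<\eta<1$, $C$ is not learnable by CQs with advantage
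$m^{-1+\eta}$, even w.r.t.\ single-instance distributions. Here $m$ bounds the
number of values in the instance.
\end{enumerate}
\end{theorem}

Here, a hypothesis has \emph{advantage} $\theta$ if its error is at most
$1/2-\theta$, and \emph{weak} learning asks only for an inverse-polynomial
advantage. A \emph{CQ-classifier} is an arbitrary time-bounded program that
labels an example by posing CQs about it. These CQs may have any shape and may
be chosen adaptively, and their evaluation is free of charge. UCQs are special
cases, as are Boolean circuits, decision trees and weighted votes over CQs.
Section~\ref{sec:prelim} has the precise definitions.

A class that contains all path-CQs has growth at least $2^n$, so item~2 implies
the theorem of~\cite{CFJL}. The exponent in item~2 is optimal, and item~1
cannot hold for single-instance distributions (Remarks~\ref{rem:adv}
and~\ref{rem:ucq}). Case~(b) covers very thin classes, for instance the
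path-CQs that have at most $\log\log\ell$ atoms $P(x_j)$, where $\ell$ is the
length. No closure property of $C$ is needed, and $C$ need not be decidable.

The growth condition in~(b) is essentially the weakest possible. The authors
of~\cite{CFJL} ask for a classification of the efficiently learnable classes of
CQs. We obtain one for classes of path-CQs. Since such a class may be
undecidable, we state it for learners with polynomial advice.

\begin{theorem}[assuming the non-uniform ETH]\label{thm:dichotomy}
For every class $C$ of path-CQs, the following are equivalent:
\begin{enumerate}
\item $g_C$ is bounded by a polynomial;
\item $C$ is efficiently PAC learnable with advice;
\item $C$ is weakly learnable by CQ-classifiers with advice.
\end{enumerate}
\end{theorem}

Finally, we remove the need for a unary symbol. If a schema has no symbol of
arity two or more, it admits only finitely many unary CQs up to equivalence,
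and learning is trivial. All other schemas are hard.

\begin{theorem}[assuming $\RP\neq\NP$]\label{thm:schema}
Fix a schema with a relation symbol of arity at least two. No class of unary
CQs over it that contains all Berge-acyclic unary CQs is weakly learnable by
CQ-classifiers.
\end{theorem}

The proof in~\cite{CFJL} rests on the NP-hardness of finding a CQ that fits a
sample. This cannot work for UCQs, because a fitting UCQ is easy to write down.
We instead build, from a 3CNF formula, one negative example and a distribution
on positive examples that are indexed by random matrices. If the formula is
satisfiable, some path-CQ in $C$ separates them. If it is not, then a CQ that is
false in the negative example can be true in a positive one only if the matrix
annihilates a subspace determined by the CQ. This is so unlikely that
polynomially many CQs do not notice any difference between the two kinds of
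examples.

\subsection{Related work}

The closest earlier result is the theorem of~\cite{CFJL} quoted above, whose
reduction develops those of Haussler~\cite{Haussler} and Kietz~\cite{Kietz}. It
is remarked in~\cite{CFJL} that the argument extends to weak learning by CQs,
but no bound on the advantage is given, and the reduction there uses an error
smaller than the probability of a single example. The same paper shows that CQs
and UCQs become efficiently learnable when the learner may ask membership
queries. Subsequent work obtains polynomial sample size by giving up polynomial
running time~\cite{SPELL}.

Ten Cate, Dalmau and Kolaitis~\cite{CDK} prove, in the language of schema
mappings, that UCQs are not efficiently learnable by UCQs unless $\RP=\NP$.
Their targets are unions. In Theorem~\ref{thm:main} the target is a single
path.

Cohen~\cite{Cohen} shows that path queries are not PAC predictable, that is,
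not learnable by any polynomial-time evaluable hypotheses; see also
Hirata~\cite{Hirata}. Cohen's result needs cryptographic assumptions and does
not address arbitrary subclasses. Ours uses worst-case assumptions and applies
to every sufficiently large subclass, but restricts how the hypothesis accesses
the example. There are known obstacles to basing unpredictability on
NP-hardness~\cite{ABX}. For other concept classes, worst-case hardness with
enlarged hypothesis classes is known, for example, for arbitrary functions of
constantly many halfspaces~\cite{KS,GS} and for monotone circuits~\cite{CRGS}.

Our proofs borrow several ideas. Turning a learner into a satisfiability test
goes back to Pitt and Valiant~\cite{PV}. Lemma~\ref{lem:tests} is a variant of
the Hadamard-code consistency test of Arora et al.~\cite{ALMSS}, in the
vector-valued form used by Guruswami, Lin, Ren, Sun and Wu~\cite{GLRSW}. We use
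random affine maps in the manner of Valiant and Vazirani~\cite{VV}. The graphs
of Lemma~\ref{lem:gadget} are related to the power-set structures of Feder and
Vardi~\cite{FV}, and the translation in Section~\ref{sec:schema} follows the
pattern of adjoint digraph functors~\cite{FT}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Conjunctive Queries}

A \emph{schema} is a finite set of relation symbols. An \emph{instance} $I$ is
a finite set of facts over the schema, and $\adom(I)$ is the set of values
occurring in $I$. A \emph{unary CQ} $q(x)$ is an existentially quantified
conjunction of relational atoms, without constants, whose only free variable
$x$ occurs in some atom. All our CQs are unary. An \emph{example} is a pair
$e=(I,a)$ with $a\in\adom(I)$, and $q$ is \emph{true in} $e$ if $I\models q(a)$.
We let $|q|$ be the number of variables of $q$ and put $|e|=|\adom(I)|$. Over a
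fixed schema, with variables and values numbered consecutively, these numbers
are polynomially related to the lengths of the encodings. A CQ is
\emph{Berge-acyclic} if the incidence graph of its atoms and variables has no
cycle.

A \emph{graph} $G$ is a finite directed graph in which each vertex $v$ has a
label $\lambda(v)\in\{0,1\}$. We read edges as $R$-facts and the label $1$ as a
$P$-fact. We write $G\to H$ if there is a homomorphism, that is, a map that
preserves edges and the label $1$. Connectedness ignores the direction of
edges, whereas walks follow it. Disjoint union is denoted by $\sqcup$.

The example $\cone(G)$ consists of the facts of $G$ and a new distinguished
value $a$, with facts $P(a)$ and $R(a,v)$ for all vertices $v$ of $G$. Call a CQ
$q(x)$ \emph{void} if it has an atom $R(y,x)$ or uses a symbol other than $R$
and $P$. If $q$ is not void, view it as a graph and delete all variables that
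have no incoming edge in $q$. The connected components of what remains are the
\emph{pieces} of $q$.

\begin{lemma}\label{lem:cone}
A CQ is true in $\cone(G)$ if and only if it is not void and each of its pieces
has a homomorphism to $G$.
\end{lemma}

\begin{proof}
The value $a$ has no incoming edge. So void CQs are false, and a satisfying
assignment sends all pieces into $G$. Conversely, homomorphisms from the pieces
extend to a satisfying assignment by sending the deleted variables, which
include the free one, to $a$.
\end{proof}

The \emph{word} of the path-CQ~\eqref{eq:path} is the vector $w\in\F^\ell$ with
$w_j=1$ iff $j\in J$, for $1\leq j\leq\ell$. Each word belongs to two path-CQs.
Their only piece is the directed path with vertex labels $w_1,\ldots,w_\ell$.

\subsection{Computational Learning Theory}

\begin{definition}[CQ-classifier]
A \emph{CQ-classifier} $h$ consists of a deterministic oracle Turing machine and
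a time bound $t$ written in unary. To label an example $e$, the machine is run
on the empty input for at most $t$ steps, with an oracle that tells whether a
given CQ is true in $e$. The label is positive iff the machine accepts.
\end{definition}

The \emph{error} of a hypothesis, relative to a target $q^*$ and a distribution
$D$ on examples, is the probability that it disagrees with $q^*$ on an example
drawn from $D$.

\begin{definition}[Learning with a given advantage]\label{def:learn}
A class $C$ is \emph{learnable by CQs} (respectively, \emph{by CQ-classifiers})
\emph{with advantage} $\theta(n,m)$ if there are a randomized polynomial-time
algorithm, a polynomial $p$ and a constant $m_0$ with the following property.
Let $q^*\in C$ with $|q^*|\leq n$, and let $D$ be a distribution on examples of
size at most $m$, where $m\geq m_0$. Given $1^n$, $1^m$ and $p(n+m)$ independent
examples from $D$ labeled by $q^*$, the algorithm outputs a CQ (respectively, a
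CQ-classifier) that, with probability at least $1/2$, has error at most
$1/2-\theta(n,m)$. If this holds with $\theta(n,m)=1/p(n+m)$, then $C$ is
\emph{weakly learnable}.
\end{definition}

For learning \emph{w.r.t.\ single-instance distributions}, the guarantee is
required only when all examples in the support of $D$ have the same instance.
As usual, $C$ is \emph{efficiently PAC learnable} if a polynomial-time learner
with hypotheses in $C$ achieves error at most $\epsilon$ with probability at
least $1-\delta$, for all $\epsilon,\delta\in(0,1)$, from a sample of size
polynomial in $n$, $m$, $1/\epsilon$ and $1/\delta$. This implies learnability
by CQs with advantage $1/4$. Unlike~\cite{CFJL}, we tell the learner $n$ and
$m$, which only strengthens the lower bounds. A learner \emph{with advice} also
receives a string of polynomial length that depends only on $n$ and $m$.

\subsection{Complexity Assumptions}

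Clauses of 3CNF formulas have exactly three literals, not necessarily distinct.
The \emph{randomized ETH} says that, for some $\xi>0$, no bounded-error
randomized algorithm decides satisfiability of 3CNF formulas with $M$ clauses
in time $O(2^{\xi M})$. By the sparsification lemma~\cite{IPZ}, this is
equivalent to the version that counts variables. By the \emph{non-uniform ETH}
we mean that, for some $\xi>0$ and \emph{all} sufficiently large $M$, every
Boolean circuit for this problem has size at least $2^{\xi M}$. We also use the
fact that $\NP\subseteq\mathrm{BPP}$ implies $\RP=\NP$~\cite{Ko}.

\section{Classes of Polynomial Growth}

The positive half of the dichotomy is the standard bound for finite hypothesis
classes.

\begin{proposition}\label{prop:easy}
Every class $C$ of path-CQs of polynomially bounded growth is efficiently PAC
learnable with advice. No advice is needed if the members of $C$ of length at
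most $n$ can be listed in time polynomial in $n$.
\end{proposition}

\begin{proof}
The advice is that list. Path-CQs can be evaluated in polynomial time, so the
learner can return a member of the list that agrees with the sample. With $t$
examples, the probability that some member of error greater than $\epsilon$
agrees with all of them is at most $g_C(n)e^{-\epsilon t}$. This is at most
$\delta$ once $t\geq\epsilon^{-1}\ln(g_C(n)/\delta)$.
\end{proof}

\section{Failure of Weak Learnability}

We now prove Theorems~\ref{thm:main} and~\ref{thm:dichotomy}. There are two
obstacles. We know nothing about the words of the path-CQs in $C$ except their
number, so we will read them through random linear maps. Also, the reduction
must evaluate the CQs posed by a hypothesis, which is NP-hard in general. The
instances of the next subsection deal with both.

\subsection{Instances That Evaluate Linear Maps}

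The \emph{word} of a walk $v_1,\ldots,v_j$ in a graph is
$\lambda(v_1)\cdots\lambda(v_j)$. The \emph{type} of a word, or of a walk with
that word, is the pair consisting of its length and its number of ones. Types
are ordered lexicographically.

Fix a type $\tau=(\ell,s)$ with $\ell\geq1$. A graph $G$ is \emph{bounded} if all
its walks have type at most $\tau$; such a graph has no directed cycle. Let
$W(G)\subseteq\F^\ell$ be the set of words of the walks in $G$ of type exactly
$\tau$. For a matrix $A$, we write $AW(G)=\{Aw\mid w\in W(G)\}$.

\begin{lemma}\label{lem:gadget}
Let $A\in\F^{d\times\ell}$, $L\geq1$, and $Z\subseteq\F^d$ with $|Z|\leq L$.
There is a graph $K(A,Z)$ with at most $4(\ell+1)^22^{dL}$ vertices,
constructible in time polynomial in this bound, such that for every graph $G$,
\[
G\to K(A,Z)\quad\Longleftrightarrow\quad
G\text{ is bounded and }AW(G)\subseteq Z.
\]
This condition can be decided in time polynomial in the size of $G$, $\ell$
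and $2^d$.
\end{lemma}

\begin{proof}
Let $A_1,\ldots,A_\ell$ be the columns of $A$. A \emph{state} is a triple
$(j,c,X)$ where $0\leq c\leq j\leq\ell$, and $X\subseteq\F^d$ satisfies
$1\leq|X|\leq L$ or $X=\F^d$. States are partially ordered by
\[
(j,c,X)\leq(j',c',X')\iff (j,c)<(j',c')\ \text{ or }\
\bigl((j,c)=(j',c')\text{ and }X\subseteq X'\bigr).
\]
For a state $\sigma=(j,c,X)$ with $j<\ell$ and a bit $\beta$, define
\[
\sigma\cdot\beta=(j+1,\ c+\beta,\ X+\beta A_{j+1}).
\]
Where defined, this operation is monotone in $\sigma$. It is also monotone in
$\beta$, since raising $\beta$ strictly raises the type. For a word $w$ of type
$(j,c)$ with $j\leq\ell$, let $[w]=(j,c,\{\sum_{i\leq j}w_iA_i\})$. Then
$[w\beta]=[w]\cdot\beta$ if $j<\ell$, and the one-letter words satisfy
$[0]\leq[1]$. Call $(j,c,X)$ \emph{good} if $(j,c)<\tau$, or if $(j,c)=\tau$ and
$X\subseteq Z$.

The vertices of $K(A,Z)$ are the pairs $(\sigma,\beta)$ where $\sigma$ is a good
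state, $\beta$ is a bit, and $\sigma\geq[\beta]$. The label of $(\sigma,\beta)$
is $\beta$. There is an edge from $(\sigma,\beta)$ to $(\sigma',\beta')$ iff
$\sigma\cdot\beta'$ is defined and $\sigma'\geq\sigma\cdot\beta'$. There are at
most $2^{dL}+1$ choices for $X$, which gives the size bound.

Suppose that $v\mapsto(\sigma_v,\beta_v)$ is a homomorphism from $G$ to
$K(A,Z)$, so that $\beta_v\geq\lambda(v)$. We claim that the word $w$ of any walk
ending in $v$ has length at most $\ell$ and satisfies $[w]\leq\sigma_v$. For the
one-vertex walk, $[\lambda(v)]\leq[\beta_v]\leq\sigma_v$. Assume the claim for a
walk with word $w$ that ends in $u$, and extend it by an edge $(u,v)$. Since
$\sigma_u\cdot\beta_v$ is defined and $[w]\leq\sigma_u$, the word $w$ is shorter
than $\ell$. Moreover,
\[
[w\lambda(v)]=[w]\cdot\lambda(v)\leq\sigma_u\cdot\beta_v\leq\sigma_v.
\]
This proves the claim. As all $\sigma_v$ are good, every walk has type at most
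$\tau$, and $Aw\in Z$ for each $w\in W(G)$.

Conversely, suppose that $G$ is bounded and $AW(G)\subseteq Z$. Let $(j_v,c_v)$
be the greatest type of a walk ending in $v$. Let $Y_v$ be the set of sums
$\sum_iw_iA_i$ over the words $w$ of the walks of that type ending in $v$. Put
$X_v=Y_v$ if $|Y_v|\leq L$ and $X_v=\F^d$ otherwise, and let
$\sigma_v=(j_v,c_v,X_v)$. If $(j_v,c_v)=\tau$, then $Y_v\subseteq Z$ and hence
$X_v=Y_v$. So $\sigma_v$ is always good. The one-vertex walk shows that
$\sigma_v\geq[\lambda(v)]$. Thus $(\sigma_v,\lambda(v))$ is a vertex of $K(A,Z)$.

Let $(u,v)$ be an edge of $G$. Walks ending in $u$ extend to $v$, so $j_u<\ell$
and $(j_v,c_v)\geq(j_u+1,c_u+\lambda(v))$. In case of equality,
$Y_u+\lambda(v)A_{j_u+1}\subseteq Y_v$. The same inclusion then holds for $X_u$
and $X_v$, because $|Y_u|>L$ implies $|Y_v|>L$. In either case
$\sigma_v\geq\sigma_u\cdot\lambda(v)$. Hence $v\mapsto(\sigma_v,\lambda(v))$ is a
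homomorphism.

To decide the condition, check that $G$ has no directed cycle, compute the types
$(j_v,c_v)$ in topological order, and check that they are at most $\tau$. Then
compute the sets $Y_v$ in the same order. If $v$ has no predecessor, then
$Y_v=\{\lambda(v)A_1\}$. Otherwise $Y_v$ is the union of the sets
$Y_u+\lambda(v)A_{j_v}$ over the predecessors $u$ with greatest $(j_u,c_u)$.
Finally, $AW(G)$ is the union of the $Y_v$ with $(j_v,c_v)=\tau$.
\end{proof}

\subsection{A Reduction from 3CNF Satisfiability}\label{sec:reduction}

A \emph{test of width $d$} on $\F^\nu$ is a pair $(B,Y)$ with
$B\in\F^{d\times\nu}$ and $Y\subseteq\F^d$. It \emph{rejects} $z\in\F^\nu$ if
$Bz\in Y$. A list of tests is \emph{$L$-sound} if, for every set of at most $L$
vectors, a single test in the list rejects all of them.

\begin{lemma}\label{lem:tests}
Fix $L\geq1$. Given $k,b\geq1$ and a 3CNF formula $\phi$ with at most $kb$
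clauses, let $\nu=(k^3+2k)b$. In randomized time polynomial in $k$ and $2^b$, one
can produce a list of $\nu L+10$ tests of width $32Lb$ on $\F^\nu$ such that:
\begin{enumerate}
\item If $\phi$ is satisfiable, some $z^*\in\F^\nu$ is rejected by no test.
\item If $\phi$ is unsatisfiable, the list is $L$-sound with probability at least
$1-2^{-10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Repeating clauses if necessary, arrange $\phi$ in $k$ blocks of $b$ clauses.
Regard assignments as vectors $y\in\F^{3kb}$. For $t\in\{1,2,3\}$ and $i\leq k$,
let $f^t_i(y)\in\F^b$ have a one in position $j$ iff $y$ falsifies the $t$-th
literal of the $j$-th clause of block $i$. Each $f^t_i$ is affine. With $\circ$
denoting the coordinatewise product, $y$ satisfies $\phi$ iff
$f^1_i(y)\circ f^2_i(y)\circ f^3_i(y)=0$ for all $i$.

Read $z\in\F^\nu$ as an assignment $y$ followed by vectors
$z_{i_1i_2i_3}\in\F^b$, one for each of the $k^3-k$ triples in
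$\{1,\ldots,k\}^3$ whose entries are not all equal. Put $z_{iii}=0$. A
\emph{check} draws $u^1,u^2,u^3\in\F^k$ uniformly and asks whether
\begin{equation}\label{eq:check}
\Bigl(\sum_iu^1_if^1_i(y)\Bigr)\circ\Bigl(\sum_iu^2_if^2_i(y)\Bigr)\circ
\Bigl(\sum_iu^3_if^3_i(y)\Bigr)
=\sum_{i_1,i_2,i_3}u^1_{i_1}u^2_{i_2}u^3_{i_3}\,z_{i_1i_2i_3}.
\end{equation}
Once $u^1,u^2,u^3$ are drawn, the four sums are affine in $z$, so the outcome is
determined by $4b$ linear forms in $z$. A test consists of $8L$ independent
checks and rejects if one of them fails. It has width $32Lb$, and its set $Y$
can be listed within the time bound. We draw $\nu L+10$ such tests
independently.

If $y$ satisfies $\phi$, set
$z_{i_1i_2i_3}=f^1_{i_1}(y)\circ f^2_{i_2}(y)\circ f^3_{i_3}(y)$. This agrees with
$z_{iii}=0$, and the resulting vector $z^*$ passes every check.

Let $\phi$ be unsatisfiable and fix any $z$. Its assignment $y$ falsifies some
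clause, say the $j$-th of block $i$. The $j$-th coordinate of the difference of
the two sides of~\eqref{eq:check} is a trilinear form in $u^1,u^2,u^3$ in which
$u^1_iu^2_iu^3_i$ has coefficient one. Substituting a random vector for one
argument of a nonzero multilinear form leaves it nonzero with probability at
least $1/2$. So a check fails with probability at least $1/8$. Given at most $L$
vectors, a test therefore rejects all of them with probability at least
$1-L(7/8)^{8L}\geq1-Le^{-L}\geq1/2$. There are at most $2^{\nu L}$ nonempty sets
of at most $L$ vectors, and item~2 follows by a union bound.
\end{proof}

We now construct the examples. The construction depends on an integer constant
$r\geq1$, to be chosen later, and we put $L=2^r$. Its input consists of a number
$n=2^b\geq2$, a number $1\leq k\leq n$, a 3CNF formula $\phi$ with at most $kb$
clauses, and a type $\tau=(\ell,s)$ with $1\leq\ell\leq n$.

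Draw tests $(B_i,Y_i)$ by Lemma~\ref{lem:tests}. Independently, draw
$\Gamma\in\F^{\nu\times\ell}$ and $\gamma\in\F^\nu$ uniformly. A word $w$ will
stand for the vector $\Gamma w+\gamma$, which the $i$-th test rejects iff
$B_i\Gamma w\in Y_i+B_i\gamma$. Define
\[
N=\bigsqcup_i\ \bigsqcup_{\substack{Z\subseteq Y_i+B_i\gamma\\ |Z|\leq L}}
K(B_i\Gamma,Z),
\]
where $Z=\emptyset$ is included. There are at most $(\nu L+10)(n^{32L^2}+1)$
summands, each with at most $4(n+1)^2n^{32L^2}$ vertices, and $\nu\leq3n^4$. So we
can fix an integer $\kappa\geq r+6$, depending only on $r$, such that $N$ has at
most $n^\kappa$ vertices. Put
\[
d=\kappa b,\qquad Q=2^d=n^\kappa.
\]
The negative example $e^-$, and the positive examples $e_A$ for
$A\in\F^{d\times\ell}$, are
\[
e^-=\cone(N),\qquad
e_A=\cone\Bigl(N\sqcup\bigsqcup_{z\in\F^d}K(A,\{z\})\Bigr).
\]
For $K(A,\{z\})$ we apply Lemma~\ref{lem:gadget} with $1$ in place of $L$, so this
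graph has at most $4(n+1)^2Q\leq Q^2$ vertices. Every example thus has size at
most $1+Q+Q^3\leq Q^4$ and can be built in time polynomial in $n$. It will be
important that the exponent $4$ does not depend on $r$.

\begin{lemma}\label{lem:reduction}
The examples have the following properties.
\begin{enumerate}
\item Given the data of the construction, any CQ can be evaluated in $e^-$ and
in $e_A$ in time polynomial in its size and $n$.
\item Let $\phi$ be satisfiable, and let $U$ be a set of at least $2^{\nu+10}$
words of type $\tau$. With probability at least $1-2^{-10}$ over $\Gamma$ and
$\gamma$, there is a $w\in U$ whose path-CQs are false in $e^-$ and true in every
$e_A$.
\item Suppose that the list of tests is $L$-sound. Let $q$ be a CQ that is false
in $e^-$ and true in some $e_A$. Then there is an $r$-dimensional subspace
$V_q\subseteq\F^\ell$ such that $V_q\subseteq\ker A$ for every $A$ for which $q$
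is true in $e_A$.
\end{enumerate}
\end{lemma}

\begin{proof}
A connected graph maps to a disjoint union iff it maps to one of the summands.
Item~1 now follows from Lemmas~\ref{lem:cone} and~\ref{lem:gadget}.

2. Let $z^*$ be as in Lemma~\ref{lem:tests}. The vectors $\Gamma w+\gamma$ for
$w\in U$ are uniform and pairwise independent. The number of them equal to $z^*$
has expectation $\mu\geq2^{10}$ and variance at most $\mu$. By Chebyshev's
inequality it is zero with probability at most $2^{-10}$. Suppose that
$\Gamma w+\gamma=z^*$, and let $G$ be the directed path with word $w$. It is
bounded, and $W(G)=\{w\}$. By Lemma~\ref{lem:gadget}, $G\to K(A,\{Aw\})$ for every
$A$. On the other hand, $G$ maps to no summand of $N$, as no test rejects $z^*$.
Now apply Lemma~\ref{lem:cone}.

3. By Lemma~\ref{lem:cone}, $q$ is not void and has a piece $G$ with $G\not\to N$.
Fix this piece. Whenever $q$ is true in $e_A$, we have $G\to K(A,\{z\})$ for some
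$z$. Hence $G$ is bounded, and every such $A$ is constant on $W(G)$.

Suppose that $|W(G)|\leq L$. By soundness, some test $(B_i,Y_i)$ rejects
$\Gamma w+\gamma$ for all $w\in W(G)$. Then $Z=B_i\Gamma W(G)$ is a subset of
$Y_i+B_i\gamma$ of size at most $L$, and $G\to K(B_i\Gamma,Z)$. This contradicts
$G\not\to N$. Therefore $|W(G)|>2^r$, and the differences of elements of $W(G)$
span a space of dimension at least $r$. Any $r$-dimensional subspace of it can
serve as $V_q$.
\end{proof}

Let $D_\tau$ be the distribution on labeled examples that yields $(e^-,-)$ with
probability $1/2$, and otherwise $(e_A,+)$ for a uniformly random $A$.

\begin{lemma}\label{lem:classifier}
If the list of tests is $L$-sound, then every CQ-classifier $h$ with time bound
$t$ errs on $D_\tau$ with probability at least $(1-tQ^{-r})/2$.
\end{lemma}

\begin{proof}
A CQ that is true in $e^-$ is true in every $e_A$, since $e_A$ only adds facts. A
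fixed $r$-dimensional subspace lies in $\ker A$ with probability
$2^{-dr}=Q^{-r}$. By Lemma~\ref{lem:reduction}(3), any fixed CQ thus has
different truth values in $e^-$ and $e_A$ with probability at most $Q^{-r}$.

Consider the at most $t$ CQs that $h$ poses when run on $e^-$. They do not depend
on $A$. With probability at least $1-tQ^{-r}$, all of them have the same answers
in $e_A$ as in $e^-$. In that event the two runs of $h$ coincide, and $h$
mislabels one of the two examples.
\end{proof}

\subsection{From Learners to Satisfiability Algorithms}

\begin{proposition}\label{prop:sat}
Let $C$ be a class of unary CQs over a schema containing $R$ and $P$. Suppose
that $C$ is
\begin{itemize}
\item[(i)] weakly learnable by CQ-classifiers, or
\item[(ii)] learnable by CQs with advantage $m^{-1+\eta}$ w.r.t.\ single-instance
distributions, for some $0<\eta<1$.
\end{itemize}
Then there is a randomized algorithm that takes a sufficiently large $n=2^b$, a
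number $1\leq k\leq n$ and a 3CNF formula $\phi$ with at most $kb$ clauses, runs in
time polynomial in $n$, and accepts with probability
\begin{itemize}
\item at most $1/10$ if $\phi$ is unsatisfiable;
\item at least $2/5$ if $\phi$ is satisfiable and $g_C(n)\geq n^{6k^3}$.
\end{itemize}
\end{proposition}

\begin{proof}
Assume $b\geq11$ and $n\geq m_0$. The algorithm draws one list of tests. It then
performs one round for each of the at most $n^2$ types $\tau=(\ell,s)$ with
$1\leq\ell\leq n$, and accepts if some round accepts. Each round draws $\Gamma$
and $\gamma$ and uses the examples of Section~\ref{sec:reduction}.

Suppose that $\phi$ is satisfiable and $g_C(n)\geq n^{6k^3}$. Since
$\nu\leq3k^3b$, for some type $\tau$ the path-CQs in $C$ have at least
\[
\frac{n^{6k^3}}{2n^2}=2^{6k^3b-2b-1}\geq2^{3k^3b+10}\geq2^{\nu+10}
\]
distinct words of type $\tau$. By Lemma~\ref{lem:reduction}(2), with probability
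at least $1-2^{-10}$ the round for $\tau$ is \emph{realizable}: some path-CQ
$q^*\in C$ with $|q^*|\leq n+1$ is false in $e^-$ and true in all $e_A$. It
remains to choose $r$ and describe the rounds.

\medskip\noindent\emph{Case (i).}
Let $p$ be the polynomial of the learner. There is an integer $c\geq1$, depending
only on the learner, such that for every $Q\geq2$, whenever both size parameters
are at most $Q^4$, the sample size and the running time are at most $Q^c$. As $c$
does not depend on $r$, we may choose $r=2c+1$.

Let $m=Q^4$ and $p_0=p(n+1+m)\leq Q^c$. A round runs the learner with parameters
$n+1$ and $m$ on $p_0$ examples from $D_\tau$. The result is a CQ-classifier $h$
with time bound at most $Q^c$. Using fresh examples, the round estimates the
error of $h$ on $D_\tau$ to within $1/(4p_0)$, with failure probability at most
$1/(100n^2)$. By Hoeffding's inequality and Lemma~\ref{lem:reduction}(1), this
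takes time polynomial in $n$. The round accepts if the estimate is at most
$1/2-1/(2p_0)$.

In a realizable round, $h$ has error at most $1/2-1/p_0$ with probability at
least $1/2$. So in the satisfiable case the algorithm accepts with probability
at least $(1-2^{-10})\cdot\frac12\cdot\frac{99}{100}>\frac25$. If the list of
tests is $L$-sound, then by Lemma~\ref{lem:classifier} the error in every round
is at least
\[
\frac12-\frac{Q^{c-r}}2=\frac12-\frac1{2Q^{c+1}}>\frac12-\frac1{4p_0}.
\]
Then no round with an accurate estimate accepts. An unsatisfiable formula is
therefore accepted with probability at most $2^{-10}+1/100<1/10$.

\medskip\noindent\emph{Case (ii).}
Choose $r=\lceil6/\eta\rceil$ and let $T=Q^r$. A round draws independent uniform
matrices $A^{(1)},\ldots,A^{(T)}$ and forms the disjoint union $I$ of the instances
of $e^-,e_{A^{(1)}},\ldots,e_{A^{(T)}}$. It has at most $m=Q^{r+5}$ values.
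Consider the single-instance distribution on $I$ that gives mass $1/2$ to the
distinguished value of $e^-$, labeled negative, and mass $1/(2T)$ to each of the
other distinguished values, labeled positive.

The round runs the learner on this distribution with parameters $n+1$ and $m$. It
obtains a CQ and keeps only the connected component $q$ of the free variable. The
answer of $q$ at a distinguished value of $I$ equals its answer in the
corresponding example. So Lemma~\ref{lem:reduction}(1) lets us compute the error
of $q$ exactly. The round accepts if the error is at most $1/2-Q^{1-r}$.

In a realizable round, the labels are those given by $q^*$, as $q^*$ is connected.
With probability at least $1/2$, the output of the learner then has advantage
$m^{-1+\eta}$. This is at least $Q^{1-r}$ because $\eta(r+5)\geq6$. In that event
the discarded components are true in $I$, since otherwise the error would be
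exactly $1/2$. So $q$ has the same error, and the round accepts. The acceptance
probability in the satisfiable case is at least $(1-2^{-10})/2>2/5$.

Now suppose that the list of tests is $L$-sound, and let $j=(r+1)n$. Note that
$j\leq Q$, since $\kappa\geq r+6$. A fixed $r$-dimensional subspace lies in the
kernels of at least $j$ of the $T$ matrices with probability at most
$\binom TjT^{-j}\leq1/j!\leq2^{1-j}$. There are at most $2^{rn}$ such subspaces.
Hence, except with probability $2^{1-n}$, each of them lies in fewer than $j$
kernels. By Lemma~\ref{lem:reduction}(3), $q$ is then either true in $e^-$ or
true in fewer than $j$ of the positive examples. Its error is thus greater than
$1/2-j/(2T)>1/2-Q^{1-r}$, and the round does not accept. An unsatisfiable formula
is therefore accepted with probability at most $2^{-10}+n^22^{1-n}<1/10$.
\end{proof}

A constant number of repetitions turns the gap between $1/10$ and $2/5$ into
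bounded error. The first two theorems now follow by choosing $k$ and $n$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If one of the two conclusions fails, Proposition~\ref{prop:sat} applies. Let
$\phi$ have $M$ clauses, where $M$ is large.

(a) We may assume $\alpha\leq1$. Take $k=M$, and let $n$ be the least power of two
with $n\geq M^{\lceil4/\alpha\rceil}$. Then $n^\alpha\geq M^4\geq6k^3\log_2n$, so
$g_C(n)\geq n^{6k^3}$. We thus decide satisfiability with bounded error in time
polynomial in $M$. This gives $\NP\subseteq\mathrm{BPP}$ and hence $\RP=\NP$.

(b) Let the algorithm run in time $O(n^{c'})$, where $c'$ does not depend on $k$.
Given $\xi>0$, fix an integer $k>c'/\xi$ and take $b=\lceil M/k\rceil$. For large
$M$ we have $k\leq n$ and $g_C(n)\geq n^{6k^3}$. The running time is
$O(2^{c'M/k})=O(2^{\xi M})$. As $\xi$ was arbitrary, the randomized ETH fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
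Item~1 implies item~2 by Proposition~\ref{prop:easy}, and item~2 clearly implies
item~3. Suppose that item~3 holds and item~1 fails. For every $k$ there are then
infinitely many powers of two $n$ with $g_C(n)\geq n^{6k^3}$. Otherwise
monotonicity would give $g_C(n)\leq(2n)^{6k^3}$ for all large $n$.

The algorithm in case~(i) of Proposition~\ref{prop:sat} calls the learner with
parameters that depend only on $n$, so one advice string suffices for each $n$.
Its input formulas can be written with $n^{O(1)}$ bits, as $k\leq n$. Following
Adleman~\cite{Adleman}, we can reduce the error by polynomially many repetitions
and then fix random bits that work for all these formulas. This yields a constant
$c''$, independent of $k$, such that for every $k$ and infinitely many $b$,
satisfiability of formulas with $kb$ clauses has circuits of size $2^{c''b}$.
Taking $k>c''/\xi$ contradicts the non-uniform ETH.
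\end{proof}

\begin{remark}\label{rem:adv}
For path-CQ targets and single-instance distributions, advantage $1/(8m)$ can be
achieved by CQs. Let $\pi$ be the total mass of the positive examples. The query
$\exists y\,R(x,y)$ has error at most $1-\pi$, and $R(x,x)\land P(x)$ has error at
most $\pi$. The \emph{canonical CQ} of a positive example, whose atoms are the
facts of that example, is true in no negative example. So it has error at most
$\pi-\mu$, where $\mu$ is the mass of the example. The largest such $\mu$ is at
least $\pi/m$, and $\min\{1-\pi,\pi-\pi/m\}\leq1/2-1/(4m)$. The learner estimates
all these bounds to within $1/(16m)$ and picks the best, preferring the second
query in a tie, so that unseen examples are never needed. The exponent in
Theorem~\ref{thm:main}(2) is therefore optimal.
\end{remark}

\begin{remark}\label{rem:ucq}
On single-instance distributions, every CQ is efficiently learnable by UCQs. The
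union of the canonical CQs of the positive examples in the sample errs only on
unseen examples. After $t$ draws, these have expected mass at most $m/t$. So the
two items of Theorem~\ref{thm:main} cannot be merged.
\end{remark}

\begin{remark}
If $\RP=\NP$, then path-CQs are efficiently PAC learnable, since finding a fitting
path-CQ with at most $n$ variables is an NP search problem. For the class of all
path-CQs, weak learnability by CQ-classifiers and efficient PAC learnability are
thus both equivalent to $\RP=\NP$.
\end{remark}

\section{Schemas without Unary Symbols}\label{sec:schema}

We prove Theorem~\ref{thm:schema} by expressing $P(u)$ as ``$u$ has a successor
at which a long walk ends''.

\begin{proof}[Proof of Theorem~\ref{thm:schema}]
Let $C_0$ be the class of path-CQs over $\{R,P\}$ whose last variable carries $P$.
Its growth is at least $2^n$. By Theorem~\ref{thm:main}, it suffices to turn a weak
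learner for the given class into one for $C_0$. We first treat the schema that
consists of one binary symbol $E$.

Let $n\geq2$ bound the number of variables of the target $q\in C_0$. Obtain $q^+$
from $q$ by renaming $R$ to $E$ and replacing each atom $P(x_j)$ by an atom
$E(x_j,y_j)$ together with a directed path of $n$ edges that ends in $y_j$. All
variables on this path are fresh. The query $q^+$ is an oriented tree, hence
Berge-acyclic, and $|q^+|\leq n(n+2)$.

Given an example $e=(I,a)$ over $\{R,P\}$, let $I'$ extend $I$ by new values $*$
and $o$ and the facts $R(*,*)$, $P(*)$, and $R(c,o)$ for all
$c\in\adom(I)\cup\{*\}$. Let $I^+$ consist of the facts $E((c,i),(c',i'))$ with
$0\leq i,i'\leq n$ such that
\[
R(c,c')\in I',\qquad i'\geq\min\{i+1,n\},\qquad\text{and}\qquad
\bigl(i'<n\text{ or }P(c)\in I'\bigr).
\]
Put $e^+=(I^+,(a,0))$. This is an example because $I^+$ contains $E((a,0),(o,1))$,
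and $|e^+|\leq(|e|+2)(n+1)$.

Let $h(x)$ be any CQ over $\{E\}$. The \emph{depth} of a variable is the largest
$i\leq n$ such that some walk with $i$ edges ends in it. Obtain $h'$ from $h$ by
renaming $E$ to $R$ and adding $P(u)$ for each variable $u$ that has a successor of
depth $n$.

\medskip\noindent\textbf{Claim 1:} $h$ is true in $e^+$ iff $x$ has depth $0$ and
$h'$ is true in $(I',a)$.

\medskip
Under a satisfying assignment $v\mapsto(c_v,i_v)$ for $h$, induction along walks
shows that $i_v$ is at least the depth of $v$. So $x$ has depth $0$, and
$P(c_u)\in I'$ whenever $u$ has a successor of depth $n$. Thus $v\mapsto c_v$
satisfies $h'$. Conversely, if $x$ has depth $0$ and $v\mapsto c_v$ satisfies $h'$,
then pairing $c_v$ with the depth of $v$ satisfies $h$ in $e^+$.

\medskip
Now assume that $x$ has depth $0$, so that it has an outgoing edge. Delete from
$h'$ all variables that have no outgoing edge in $h'$. Let $h^-$ be the connected
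component of $x$ in what remains, read as ``true'' if it has no atom.

\medskip\noindent\textbf{Claim 2:} $h'$ is true in $(I',a)$ iff $h^-$ is true in $e$.

\medskip
A satisfying assignment for $h'$ sends no remaining variable to $o$, as $o$ has no
outgoing edge. Without $o$, the value $*$ is disconnected from $I$. So the
assignment maps $h^-$ into $I$. Conversely, extend a satisfying assignment for $h^-$
by sending the other components to $*$ and the deleted variables to $o$. This
satisfies $h'$, since no deleted variable carries $P$.

\medskip
By the two claims, the truth of $h$ in $e^+$ can be determined in time polynomial
in $n$ and the size of $h$, by posing at most one CQ about $e$. So a CQ-classifier
over $\{E\}$ can be converted in polynomial time into one over $\{R,P\}$ that gives
$e$ the label that the former gives $e^+$.

In $q^+$, the variables of depth $n$ are exactly the $y_j$. They are also exactly
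the variables without outgoing edge, because the last variable of $q$ carries $P$.
Hence $(q^+)^-=q$, and $q^+$ is true in $e^+$ iff $q$ is true in $e$. We can
therefore learn $q$ by replacing every example $e$ in the sample with $e^+$, running
the given learner, and converting its output. The error is unchanged and all sizes
grow polynomially.

For a general schema, pick a symbol $S$ of arity at least two. In $q^+$, replace
each $E(u,v)$ by an atom $S(u,v,\ldots)$ padded with fresh variables. This preserves
Berge-acyclicity. In $I^+$, replace each $E(c,c')$ by all facts $S(c,c',\ldots)$
padded with values of $I^+$. In the resulting example, a CQ that uses another symbol
is false. A CQ that uses only $S$ is true iff the query obtained by projecting its
atoms to their first two positions is true in $e^+$. (If the free variable
disappears in the projection, the CQ is true, since $I^+$ has a loop at $(*,n)$.)
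The argument above therefore carries over.
\end{proof}

\section{Conclusion}

Under worst-case complexity assumptions, a class of CQs is hard to learn as soon as
it contains superpolynomially many path-CQs. This remains so if the hypothesis may
combine polynomially many CQs in any efficient way and need only be slightly better
than guessing. For classes that consist of path-CQs, and learners with advice,
growth alone determines learnability.

Two questions remain open. First, our argument uses the labels along a single
longest path of the target. Is there a similar classification for classes of
tree-shaped CQs? Growth alone cannot be the criterion there, since conjunctions of
queries from a polynomial-size list of path-CQs are learnable by the usual
elimination algorithm~\cite{Valiant}. Second, our examples are easy to tell apart
with unrestricted access, for instance by counting values, so the results do not
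concern PAC prediction. It would be interesting to know whether
Theorem~\ref{thm:main} extends to classifiers built from recursive queries, such as
monadic Datalog programs.

\end{document}
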